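# The Irreducible Support of a Space-Time Kernel: Compatibility of Markov-Type Fields with Dynamical or Compact Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two covariance kernels are compatible if their Gaussian measures are equivalent on every bounded domain. We study the lags at which a stationary space-time kernel can be set to zero without losing compatibility. When the spectral density is temperate, the lags that cannot be removed are exactly those at which arbitrarily small neighbourhoods share infinite mutual information.

We then treat Markov-type models, whose spectral densities are products of powers $P_i^{-\nu_i}$, $\nu_i\ge1$, of positive polynomials. Such a model is compatible with a compactly supported kernel if and only if $\prod P_i$ is hypoelliptic. Under a uniform damping condition, it is compatible with a dynamically supported kernel if and only if its nonconstant high-frequency limits are travelling waves of bounded speed. Under the same condition, and in up to three spatial dimensions, the irreducible lags form an explicit cone. This formula can fail in four spatial dimensions. Finally, every Markov-type model has compatible kernels that are arbitrarily sparse on a given bounded domain.

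*Keywords: Fixed-domain asymptotics; Equivalence of Gaussian measures; Dynamical support; Hypoellipticity; Lacunas; Stochastic partial differential equations.*

## 1 Introduction

This paper asks which space-time covariance models can be replaced by models with dynamical or compact support. As in Faouzi, Furrer and Porcu (2023), a replacement is acceptable when it is *compatible* with the original. Those authors compare three parametric families. Here the replacement may be any stationary kernel, so a negative answer excludes every stationary family.

The question matters for three reasons.

1. Zeros in a covariance matrix reduce the cost of likelihood evaluation and kriging. Compatibility ensures that kriging remains asymptotically optimal (Stein, 1999).
2. For the spatial Matérn model the programme succeeds, through tapering (Furrer et al., 2006) and through Generalized Wendland kernels (Bevilacqua et al., 2019).
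3. Space-time models are often specified by stochastic partial differential equations (Sigrist et al., 2015; Carrizo Vergara et al., 2022). One would like to read the admissible supports from the equation.

### 1.1 Context and challenges

The classical sufficient condition for equivalence is square integrability of the relative difference of two spectral densities (Skorokhod and Yadrenko, 1973; Safikhani and Xiao, 2019). Castruccio (2026) characterizes equivalence within families whose spectra have power-law expansions, a setting that excludes heat, wave and separable models. These results test a given pair of kernels. They do not say whether a compatible kernel with a prescribed support exists.

Obstructions are known in special cases. Separable models can have all their parameters microergodic (Ying, 1993). A kink away from the origin can destroy equivalence (Stein, 1999), and many space-time kernels have ridges along the axes (Stein, 2005). For processes on the line, Zhao (2026, Proposition 20.14) studies local mutual information under equivalent changes of law.

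A general answer faces two difficulties. Setting a kernel to zero at some lags usually destroys positive definiteness. In the other direction, a lower bound on the support requires knowing that certain fundamental solutions have no *lacunas*, that is, no open sets on which they vanish. Huygens' principle shows that lacunas do occur (Atiyah et al., 1970).

### 1.2 Contribution

We define the irreducible support of a kernel and characterize it for all temperate spectral densities (Theorem 4.1). For damped Markov-type models, we compute it in spatial dimension $d\le3$ (Theorem 4.2) and decide compatibility with dynamical support in every dimension (Theorem 4.3). For all Markov-type models, we decide compatibility with compact support (Theorem 4.4) and obtain arbitrary sparsity (Theorem 4.5). The results also correct a compatibility statement in Faouzi et al. (2023).

Localizations at infinity, and their use to bound singular supports from above, are due to Hörmander (1983, Section 10.2). The main new step is the matching lower bound. It rests on Theorem B.7, which states that damped Markov-type kernels in at most three effective variables have no lacunas. The proof combines a volume estimate, a law of large numbers, and a theorem of Ito and Takeuchi (2020).

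Section 2 gives the background, Section 3 introduces the models, and Section 4 states the results. Appendix A lists the cited results, and Appendices B and C contain the proofs.

## 2 Background material

### 2.1 Space-time covariance kernels

Let $d\ge1$ and $n=d+1$. Lags are $x=(h,t)\in\mathbb R^d\times\mathbb R$, frequencies are $\omega=(\xi,\tau)$, and $\langle\omega\rangle=1+|\omega|$. We put $\widehat u(\omega)=\int e^{-i\omega\cdot x}u(x)\,dx$ and absorb the factor $(2\pi)^{-n}$ into $d\omega$. The letters $c,C$ denote positive constants.

A *covariance kernel* is a distribution $K=\int e^{i\omega\cdot x}F(d\omega)$, where $F$ is an even, nonnegative, tempered measure. It defines a centred stationary Gaussian field $Z$, indexed by test functions, with covariance
$$(u,w)_K=\iint K(y-x)\,u(x)\overline{w(y)}\,dx\,dy=\int\widehat u\,\overline{\widehat w}\,dF .$$
We use the same notation, and speak of the kernel of $F$, when $F$ is not even. If $F$ has an integrable density $f$, then $Z$ is an ordinary random field, and all the replacements constructed below are continuous functions.

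A spectral density $f$ is *temperate* if it is positive, continuous, and
$$f(\omega+\eta)\le C\langle\eta\rangle^Nf(\omega)\qquad\text{for some }N\text{ and all }\omega,\eta. \tag{2.1}$$

A kernel is *compactly supported* if its support is bounded. It is *dynamically supported* if its support lies in $\{|h|\le\psi(t)\}$ for some locally bounded radius $\psi\ge0$.

### 2.2 Compatibility and irreducible support

Let $D\subset\mathbb R^n$ be bounded and open. Two covariance kernels are *compatible on $D$* if their Gaussian measures are equivalent on the $\sigma$-algebra generated by $Z(u)$, $u\in C_c^\infty(D)$. They are *compatible* if this holds for every such $D$. The *irreducible support* of $K$ is
$$\Sigma(K)=\bigcap\{\operatorname{supp}K' : K'\text{ is compatible with }K\}.$$

## 3 The Markov-type family of space-time covariance kernels

A kernel is of *Markov type* if its spectral density is
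$$f=\prod_{i=1}^pP_i^{-\nu_i},\qquad \nu_i\ge1, \tag{3.1}$$
where the $P_i$ are even, strictly positive polynomials on $\mathbb R^n$. We write $P=\prod_iP_i$. Integer exponents give Gaussian Markov fields (Rozanov, 1982). The polynomial $P$ is *hypoelliptic* if $\partial^\alpha P/P\to0$ at infinity for every $\alpha\ne0$.

> **Damping condition.** A strictly positive polynomial $Q$ is *damped* if $|\partial^\alpha Q|\le CQ$ for all $\alpha$. The model (3.1) is damped if every $P_i$ is.

Equivalently, the complex zeros stay a positive distance from the real frequencies (Hörmander, 1983, Lemma 11.1.4).

For a damped model, a *localization* is a coefficientwise limit
$$L=\lim_j \frac{P(\omega_j+\cdot)}{P(\omega_j)},\qquad|\omega_j|\to\infty .$$
For any polynomial $L$, let $V(L)$ be the orthogonal complement of $\{e:\partial_eL\equiv0\}$, regarded as a space of lags. Define the closed cone
$$\Gamma=\overline{\bigcup\{V(L):L\text{ is a localization}\}}$$
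and its neighbourhoods $\Gamma_\varepsilon=\{x:\operatorname{dist}(x,\Gamma)\le\varepsilon(1+|x|)\}$. A *travelling wave* is a nonconstant polynomial $\ell(\tau+v\cdot\xi)$. For it, $V(L)$ is the line $h=vt$.

**Table 1.** Five damped models, with positive parameters and $v\in\mathbb R^d$. The last two columns say whether a compatible kernel with that support exists, by Theorems 4.3 and 4.4.

| Model | $P$ | $\Gamma$ | Compact | Dynamical |
|---|---|---|---|---|
| Matérn in $\mathbb R^{d+1}$ | $\kappa^2+\lvert\xi\rvert^2+\tau^2$ | $\{0\}$ | yes | yes |
| Advection–diffusion | $P_{\rm ad}=(\tau+v\cdot\xi)^2+(\kappa^2+\lvert\xi\rvert^2)^2$ | $\{0\}$ | yes | yes |
| Damped wave | $(\kappa^2+c_0^2\lvert\xi\rvert^2-\tau^2)^2+\gamma^2\tau^2$ | $\{\lvert h\rvert=c_0\lvert t\rvert\}$ | no | yes |
| Advection–diffusion with spatial Matérn noise | $P_{\rm ad}\cdot(\kappa_1^2+\lvert\xi\rvert^2)$ | $\{t=0\}$ | no | no |
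| $\mathcal{DM}$ | $\zeta^2\upsilon^2+\upsilon^2\lvert\xi\rvert^2+\zeta^2\tau^2+\vartheta\lvert\xi\rvert^2\tau^2$ | $\{t=0\}\cup\{h=0\}$ | no | no |

The cones are computed as follows.

*1. Matérn and advection–diffusion models.* The first polynomial is elliptic. The second is $|A|^2$ with $A=i(\tau+v\cdot\xi)+\kappa^2+|\xi|^2$. It is hypoelliptic because $|A|\asymp1+|\tau|+|\xi|^2$, while the derivatives of $A$ are $O(\langle\xi\rangle)$. With spatial Matérn noise, as in Sigrist et al. (2015), the nonconstant localizations are multiples of $\kappa_1^2+|\xi+\xi_0|^2$.

*2. The damped wave model.* Here $P=|A|^2$ with $A=\kappa^2+c_0^2|\xi|^2-\tau^2+i\gamma\tau$, and $|A|\ge c\langle\omega\rangle$. The localizations are $|b+\lambda\cdot\omega|^2$, where $|b|=1$ and $\lambda=\lim(2c_0^2\xi_j,-2\tau_j)/|A(\omega_j)|$. If $\lambda\neq0$, then $|\tau_j|/|\xi_j|\to c_0$, so $\lambda$ lies on the light cone. Every direction of that cone occurs.

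*3. The space-time Matérn model $\mathcal{DM}$* (Fuentes et al., 2008). Here $f\propto P^{-\nu}$ with $\nu>(d+1)/2$. The parameter $\vartheta\in(0,1]$ is the one called $\epsilon$ by Faouzi et al. (2023). We have $P\asymp\langle\xi\rangle^2\langle\tau\rangle^2$. The nonconstant localizations are multiples of $\zeta^2+\vartheta|\xi+\xi_0|^2$ and of $\upsilon^2+\vartheta(\tau+\tau_0)^2$. They arise when $\xi_j$, respectively $\tau_j$, stays bounded.

## 4 Compatibility theorems

The first result needs no algebraic structure.

**Theorem 4.1.** *Let $K$ have a temperate spectral density $f$. For a lag $x$, the following are equivalent.*

*(a) $x\notin\Sigma(K)$.*

*(b) For some $\varepsilon>0$, the restrictions of $Z$ to the balls $B(0,\varepsilon)$ and $B(x,\varepsilon)$ have finite mutual information.*

*(c) There is $\chi\in C_c^\infty$ with $\chi(x)\ne0$ and $\widehat{\chi K}/f\in L^2(\mathbb R^n)$.*

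*For every compact set $E$ disjoint from $\Sigma(K)$, some compatible kernel vanishes near $E$. If $\Sigma(K)$ is bounded, every neighbourhood of it contains the support of a compatible kernel.*

The next three theorems are the main results.

**Theorem 4.2.** *Let $K$ be a damped Markov-type kernel.*

1. *For every $d$ and every $\varepsilon>0$, some compatible kernel is supported in $\Gamma_\varepsilon$.*
2. *If $d\le3$, the support of every compatible kernel contains $\Gamma$. Hence $\Sigma(K)=\Gamma$.*
3. *For $d=4$, there is a damped Markov kernel with $\Sigma(K)\neq\Gamma$.*

**Theorem 4.3.** *Let $K$ be a damped Markov-type kernel, with $d$ arbitrary. The following are equivalent.*

*(a) $K$ is compatible with a dynamically supported kernel.*

*(b) $\Gamma\cap\{t=0\}=\{0\}$.*

*(c) Every nonconstant localization is a travelling wave $\ell(\tau+v\cdot\xi)$, and the speeds $|v|$ are bounded.*

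*In that case $\Sigma(K)=\Gamma$. Let $c_*$ be the supremum of the speeds, or zero if there are none. Every admissible radius satisfies $\psi(t)\ge c_*|t|$, and $\psi(t)=(c_*+\varepsilon)|t|+\varepsilon$ is admissible for every $\varepsilon>0$.*

**Theorem 4.4.** *A Markov-type kernel, damped or not and in any dimension, is compatible with a compactly supported kernel if and only if $P$ is hypoelliptic. The support can then be taken in any ball about the origin.*

Even when both types of support are excluded, sparsity remains available.

**Theorem 4.5.** *Let $K$ be any Markov-type kernel, $D$ a bounded open set, and $\varepsilon>0$. There is a compatible kernel $K'$ such that $\{(x,y)\in D^2:y-x\in\operatorname{supp}K'\}$ has Lebesgue measure less than $\varepsilon$.*

Omitting an irreducible lag also affects prediction.

**Corollary 4.6.** *Let $K$ be a damped Markov-type kernel with $d\le3$, and let $D$ be bounded and open. Suppose the support of a covariance kernel $K'$ omits a point of $\Gamma\cap(D-D)$. Then the two Gaussian measures are orthogonal on $D$. If $D$ is connected and both kernels are continuous and strictly positive definite, kriging with $K'$ is not uniformly asymptotically optimal on $\overline D$, in the sense of Appendix A.1.*

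For the damped wave model, a thin conical shell around the light cone suffices in every dimension. A dynamical support whose radius shrinks with the time lag never does.

The $\mathcal{DM}$ model with $\vartheta>0$ is compatible with no dynamically or compactly supported kernel. Theorem 4.3 in the arXiv version of Faouzi et al. (2023) asserts its compatibility with a tapered dynamical Wendland kernel on every bounded domain. That conclusion fails for every choice of parameters. The argument there compares the spectra as $|\xi|$ and $|\tau|$ diverge together, whereas the obstruction lies where one of them stays bounded. By Theorem 4.2, a support concentrated near $\{t=0\}\cup\{h=0\}$ does work.

## 5 Conclusion

For damped Markov-type models, the three classes of support reflect the high-frequency behaviour of the equation. Hypoellipticity permits compact support. Transport at bounded speed permits dynamical support. Any other behaviour excludes both, although sparse compatible kernels still exist.

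We have not determined $\Sigma(K)$ for general undamped models, or for all damped models when $d\ge4$. The results are asymptotic, and do not quantify the finite-sample cost of narrowing a support.

## A Appendix: background results

### A.1 Equivalence of Gaussian measures

Let $K$ have a positive spectral density $f$. Let $H_K(D)$ be the completion of $C_c^\infty(D)$ in $\|\cdot\|_K$, identified through $u\mapsto\widehat u$ with a subspace of $L^2(f)$.

**Feldman–Hájek theorem** (Ibragimov and Rozanov, 1978, Chapter III). Two centred Gaussian measures are either equivalent or orthogonal. They are equivalent exactly when their Kullback–Leibler divergence is finite. This holds exactly when their covariance norms are equivalent and the difference of the covariance forms is Hilbert–Schmidt for those norms.

Thus $K'$ is compatible with $K$ on $D$ if and only if $\|u\|_{K'}\ge c\|u\|_K$ on $C_c^\infty(D)$ and $(\cdot,\cdot)_{K'}-(\cdot,\cdot)_K$ is Hilbert–Schmidt on $H_K(D)$.

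**Kirchner and Bolin (2022, Theorem 3.8).** Let $K,K'$ be continuous and strictly positive definite, and let $D$ be connected. Consider sequences of finite sets of linear observations along which every linear functional of $Z$ on $\overline D$ is predicted consistently. Kriging with $K'$ is *uniformly asymptotically optimal* if, along every such sequence, the worst-case ratio of its mean squared error to the optimal one tends to one. This holds if and only if the norms are equivalent and $(\cdot,\cdot)_{K'}-a(\cdot,\cdot)_K$ is compact on $H_K(D)$ for some $a>0$.

### A.2 Algebraic results

We use three facts from real algebraic geometry (Bochnak et al., 1998).

- A semialgebraic function of $R$ that tends to zero at infinity is $O(R^{-a})$ for some $a>0$.
- The reciprocal of a strictly positive polynomial is polynomially bounded.
- The critical set of a polynomial has finitely many connected components, and the polynomial is constant on each.

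Factors of a hypoelliptic polynomial are hypoelliptic, by the characterization through complex zeros in Hörmander (1983, Section 11.1).

**Ito and Takeuchi (2020, Theorem 1.2).** The Fourier transform of an algebraic regular holonomic $\mathcal D$-module on $\mathbb C^k$ is an integrable connection on a nonempty Zariski open set that is invariant under multiplication by $\mathbb C^*$.

## B Technical results

### B.1 Technical lemmas

The first lemma follows the method of Skorokhod and Yadrenko (1973).

**Lemma B.1.** *Let $K$ have spectral density $f\ge f_0$, with $f_0$ temperate. If $g/f_0\in L^2$, then the form $\int\widehat u\,\overline{\widehat w}\,g\,d\omega$ is Hilbert–Schmidt on every $H_K(D)$.*

*Proof.* Take $\chi\in C_c^\infty$ equal to one on $D$. For $u\in C_c^\infty(D)$ we have $\widehat u=\widehat u*\widehat\chi$. Cauchy–Schwarz and (2.1) give $|\widehat u(\omega)|^2\le C\|u\|_K^2/f_0(\omega)$. Hence any orthonormal basis $(e_j)$ satisfies $\sum_j|\widehat e_j|^2\le C/f_0$.

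The form is represented by the projection of $\widehat u\,g/f$ onto $H_K(D)$. Its squared Hilbert–Schmidt norm is therefore at most $\sum_j\int|\widehat e_j|^2|g|^2/f\le C\int|g|^2/f_0^2$. ∎

**Lemma B.2.** *(a) For $r>0$ and $M>n$, there is a continuous even $W$, supported in $B(0,r)$, with $\widehat W\asymp\langle\omega\rangle^{-M}$.*

*(b) Let $K$ be of Markov type. Let $\chi$ be smooth, real and even, with bounded derivatives, and suppose $\chi K$ is a Schwartz function. Then $(1-\chi)K+CW$ is a covariance kernel compatible with $K$, provided $M$ and then $C$ are chosen large.*

*Proof.* (a) Multiply the kernel of $\langle\omega\rangle^{-M}$ by a nonzero even $\theta\in C_c^\infty(B(0,r))$ with $\widehat\theta\ge0$.

(b) The new spectral density is $f+g$, where $g=C\widehat W-\widehat{\chi K}$ satisfies $0\le g\le C'\langle\omega\rangle^{-M}$. Apply Lemma B.1 with $f_0=c\langle\omega\rangle^{-N}\le f$ and $M>N+n$. ∎

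Write $u_\omega=e^{i\omega\cdot x}u$. Modulated test functions of this kind are also used to prove orthogonality by Pillai (2026) and Castruccio (2026).

**Lemma B.3.** *Let $K$ have spectral density $f>0$, and let $|\omega_j|\to\infty$ and $c_j>0$. Suppose the measures $F_j=c_j^{-1}f(\omega_j+\eta)\,d\eta$ satisfy $F_j(B(\eta,1))\le C\langle\eta\rangle^N$ and converge vaguely to a measure with kernel $K_\infty$. If $(\cdot,\cdot)_{K'}-a(\cdot,\cdot)_K$ is compact on $H_K(D)$ for some $a>0$, then*
$$\operatorname{supp}K_\infty\cap(D-D)\subset\operatorname{supp}K'.$$

*Proof.* Let $x,y\in D$ with $y-x\notin\operatorname{supp}K'$. Take any test functions $u,w$ supported sufficiently near $x,y$. Put $u_j=c_j^{-1/2}u_{\omega_j}$ and $w_j=c_j^{-1/2}w_{\omega_j}$. Then $(u_j,w_j)_{K'}=0$.

Both sequences are bounded in $H_K(D)$. They tend weakly to zero, because their spectral mass leaves every bounded set. Compactness gives $(u_j,w_j)_K\to0$. On the other hand,
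$$(u_j,w_j)_K=\int\widehat u\,\overline{\widehat w}\,dF_j\longrightarrow(u,w)_{K_\infty}.$$
So $K_\infty$ vanishes near $y-x$. ∎

Given strictly positive polynomials $L_i$, not necessarily even, write $L=\prod L_i$ and $f_L=\prod L_i^{-\nu_i}$, with $\nu_i\ge1$. Let $K_L$ be the kernel of $f_L$. Degrees in any direction add under multiplication, so $\partial_eL\equiv0$ implies $\partial_eL_i\equiv0$ for each $i$.

**Lemma B.4.** *$K_L$ is real analytic outside the zero set of a nonzero homogeneous polynomial. If it vanishes on a nonempty open set, it vanishes on a nonempty open cone.*

*Proof.* The module $\mathbb C[\omega,1/L]f_L$ is the direct image of the regular rank-one connection $d-\sum\nu_i\,dL_i/L_i$ on $\{L\ne0\}$. It is therefore regular holonomic, and so is its submodule $\mathcal Df_L$ (Hotta et al., 2008, Chapter 6). The Fourier transform of that submodule is $\mathcal DK_L$.

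By the theorem of Ito and Takeuchi, $\mathcal DK_L$ is an integrable connection on $\{\Delta\neq0\}$ for some nonzero homogeneous polynomial $\Delta$. There, no nonzero covector is characteristic for all the operators annihilating $K_L$. Hence $K_L$ is real analytic there (Hörmander, 1983, Theorem 8.6.1).

The real set $\{\Delta\ne0\}$ is dense, and its components are open cones. Analytic continuation gives the second assertion. ∎

Let $Q$ be damped, of degree $m$. Taylor's formula gives $Q(\omega+\eta)\le C\langle\eta\rangle^mQ(\omega)$, and shows that $Q$ has no complex zeros within some fixed distance of the real space. Also $Q\ge c$, since some derivative of $Q$ is a nonzero constant. Products of damped polynomials are damped, as are their restrictions to affine subspaces.

**Lemma B.5.** *Let $L$ be damped on $\mathbb R^k$, with $V(L)=\mathbb R^k$. Put $S_\mu=\{L\le\mu\}$.*

*(a) For $e\neq0$, write $L(\omega+re)=a_e(\omega)r^{m_e}+\cdots$ with $a_e\not\equiv0$. Then $a_e\ge c_e>0$, and $m_e$ is even and at least two. Every line parallel to $e$ meets $S_\mu$ in length at most $C_e\mu^{1/m_e}$.*

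*(b) Every $S_\mu$ is bounded.*

*(c) If $k=n$, then $L$ is not a localization of a damped polynomial $P$ on $\mathbb R^n$.*

*Proof.* (a) As the limit of $r^{-m_e}L(\cdot+re)$, the polynomial $a_e$ satisfies $|\partial^\alpha a_e|\le Ca_e$. Hence $a_e\ge c_e$. The degree $m_e$ is nonzero because $\partial_eL\not\equiv0$, and even because $L>0$. A point of $S_\mu$ on the line has parameter $r$ within $(\mu/c_e)^{1/m_e}$ of one of the $m_e$ roots.

(b) All derivatives of $L$ are bounded on $S_\mu$. Choose coordinates $(\omega',\omega'')$ such that the linear forms bounded on $S_\mu$ are exactly the forms in $\omega'$. Suppose that $\omega''$ is present.

Among $L$ and its derivatives, choose $q$ of least degree that depends on $\omega''$. All first derivatives of $q$ depend only on $\omega'$. Hence $q=b\cdot\omega''+q_1(\omega')$ with a constant $b\ne0$. Then $b\cdot\omega''$ is bounded on $S_\mu$, a contradiction.

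(c) Suppose $L=\lim P(\omega_j+\cdot)/P(\omega_j)$. By (b), $L>2$ on some sphere $|\eta|=R$. For large $j$, we thus have $P>P(\omega_j)$ on the boundary of $B(\omega_j,R)$. The minimum of $P$ over this ball is a critical point, and its whole component of the critical set lies in the ball. This cannot happen in infinitely many disjoint balls. ∎

Parts (b) and (c) are special cases of results in Hörmander (1983, Section 10.2).

### B.2 Technical results on the supports of Markov-type kernels

**Proposition B.6.** *Let $L$ be damped on $\mathbb R^k$, with $V(L)=\mathbb R^k$ and degree $m$. If $k\in\{1,2\}$, or if $k=3$ and $m\ge4$, then*
$$\int_{|\omega|\le\lambda}\frac{d\omega}{L(\omega)}=o(\lambda),\qquad\lambda\to\infty .$$

*Proof.* Normalize so that $L\ge1$. For $k=1$, the function $1/L$ is integrable.

Suppose that all translates of some hyperplane meet $S_\mu$ in measure at most $C\mu^\beta$, with $\beta<1$. Then
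$$\frac1\lambda\int_{|\omega|\le\lambda}\frac{d\omega}{L}\le C\sum_{\mu=2,4,8,\dots}\frac1\mu\min\Big\{\mu^\beta,\frac{\operatorname{vol}S_\mu}{\lambda}\Big\}\longrightarrow0, \tag{B.1}$$
by Lemma B.5(b) and dominated convergence. For $k=2$, Lemma B.5(a) gives $\beta=1/2$.

Now let $k=3$ and $m\ge4$. Let $L_{[m]}$ be the top homogeneous part of $L$. Let $Y$ be the vector space of linear forms $y$ for which $y^2/L$ is bounded. We first show that $Y$ contains all derivatives of $L_{[m]}$ of order $m-1$.

If $L_{[m]}(e)\ne0$, the roots $r_1,\dots,r_m$ of $r\mapsto L(\omega+re)$ form conjugate pairs and are uniformly bounded away from zero. Therefore
$$L(\omega)=L_{[m]}(e)\prod_j|r_j|\ge c\max_j|r_j|^2\ge c'\Big|\sum_jr_j\Big|^2=c''\,|\partial_e^{m-1}L(\omega)|^2 .$$
So $\partial_e^{m-1}L_{[m]}\in Y$. Such directions $e$ are dense, and polarization gives the claim. In particular $Y\ne\{0\}$.

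*Case 1: there are $y\in Y\setminus\{0\}$ and $e\ne0$ with $y(e)=0$ and $m_e\ge4$.* Choose $e'$ with $y(e')\neq0$. On any plane parallel to $e$ and $e'$, the set $S_\mu$ confines the $e'$-coordinate to an interval of length $C\mu^{1/2}$. Each line parallel to $e$ contributes length at most $C\mu^{1/4}$. So (B.1) applies with $\beta=3/4$.

This case occurs whenever $\dim Y\ge2$. Indeed, choose $e$ with $L_{[m]}(e)\ne0$, and then a nonzero $y\in Y$ vanishing at $e$.

*Case 2: otherwise.* After a rotation, $Y$ is spanned by $\omega_1$. Then $L_{[m]}=c\,\omega_1^m$, and $m_e=2$ for every nonzero $e$ in the plane $\omega_1=0$. So $L$ is quadratic in $(\omega_2,\omega_3)$.

By Lemma B.5(a), its leading matrix $G(\omega_1)$ is positive definite. The determinant of $G$ is a positive polynomial in one variable, and is therefore bounded away from zero. Thus $S_\mu$ meets each plane $\omega_1=\text{const}$ in area at most $C\mu$.

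The part of the ball $|\omega|\le\lambda$ where $L>\lambda^3$ contributes $O(1)$ to the integral. On the rest,
$$c\,\omega_1^m\le\lambda^3+C\lambda^{m-1}\le C'\lambda^{m-1}.$$
Summing over dyadic levels of $L$ up to $\lambda^3$ bounds this part by $C\lambda^{1-1/m}\log\lambda$. ∎

**Theorem B.7 (absence of lacunas).** *If the $L_i$ are damped and $\dim V(L)\le3$, then $\operatorname{supp}K_L=V(L)$.*

*Proof.* The kernel $K_L$ is the tensor product of a kernel on $V(L)$ with a Dirac mass on $V(L)^\perp$. We may thus assume $V(L)=\mathbb R^k$ with $1\le k\le3$.

If $\deg L=2$, then $f_L=c(1+|A(\omega-\omega_0)|^2)^{-\nu}$ with $A$ an invertible matrix. This is a scale mixture of Gaussians. So $K_L$ is $e^{i\omega_0\cdot x}$ times a strictly positive function.

Otherwise Proposition B.6 applies. Since $\nu_i\ge1$, we have $f_L\le C/L$, and hence
$$\Phi(\lambda):=\int_{|\omega|\le\lambda}f_L\,d\omega=o(\lambda).$$
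Suppose $K_L$ vanishes on a nonempty open set. By Lemma B.4 and Hermitian symmetry, it vanishes on the double cone generated by some ball $B(x_0,3b)$, where $|x_0|=1$ and $0<b<1/3$.

Take a smooth probability density $\phi$ supported in the unit ball. For a positive integer $J$, put $\lambda=J/b$ and
$$\phi_j(x)=\lambda^k\phi\big(\lambda(x-jx_0/J)\big),\qquad u=\frac1J\sum_{j=1}^J\phi_j .$$
For $j\ne j'$, all lags between the supports of $\phi_j$ and $\phi_{j'}$ lie in the double cone. So the $\phi_j$ are orthogonal for $K_L$, and as $J\to\infty$,
$$\|u\|_{K_L}^2=\frac1J\int|\widehat\phi(\omega/\lambda)|^2f_L\,d\omega\le\frac CJ\sum_{l\ge0}4^{-l}\,\Phi(2^l\lambda)\longrightarrow0 .$$
However, $u$ is a probability density supported in $B(0,2)$. Hence $|\widehat u|\ge1/2$ on $|\omega|\le1/4$, and $\|u\|_{K_L}^2\ge\Phi(1/4)/4>0$. This is a contradiction. ∎

**Proposition B.8.** *Let the $L_i$ be damped on $\mathbb R^{d+1}$, with $d$ arbitrary. If $K_L$ vanishes on $\{|t|<1,\ |h|>R\}$, then $L$ is constant or a travelling wave.*

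*Proof.* For $\phi\in C_c^\infty(-1,1)$, the continuous function $\xi\mapsto\int f_L(\xi,\tau)\widehat\phi(\tau)\,d\tau$ is the Fourier transform of a distribution supported in $|h|\le R$. Its restriction to a line $\xi_0+re$, $|e|=1$, is then the Fourier transform of a distribution supported in $[-R,R]$.

Put $L^*(r,\tau)=L(\xi_0+re,\tau)$, and restrict the factors likewise. It follows that the planar kernel $K_{L^*}$ vanishes on $\{|t|<1,\ |h_1|>R\}$. By Theorem B.7, $V(L^*)$ does not contain the $h_1$-axis. So $L^*$ is constant along a direction with nonzero $r$-component. That is, for some $b=b(\xi_0,e)$,
$$L(\xi_0+re,\tau)=L(\xi_0,\tau+br). \tag{B.2}$$
Taking $\xi_0=0$ gives $L(\xi,\tau)=\ell(\tau+s(\xi))$, with $\ell=L(0,\cdot)$. If $\ell$ is nonconstant, then $s$ is unique and $s(0)=0$. By (B.2), $s$ is affine on every line, and is therefore linear. ∎

The last result adapts Hörmander's bound on singular supports to real powers, with control at large lags.

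**Proposition B.9.** *A damped Markov-type kernel is smooth outside $\Gamma$. For every $\varepsilon>0$, all its derivatives decay faster than any power of $|x|$ as $x\to\infty$ in $\{\operatorname{dist}(x,\Gamma)\ge\varepsilon|x|\}$.*

*Proof.* Fix a unit vector $x_0\notin\Gamma$, and put $b=\operatorname{dist}(x_0,\Gamma)$. Define
$$\rho(\omega)=\min_{|e|=1,\ e\cdot x_0\ge b}\ \sum_{i,\alpha}\frac{|\partial^\alpha\partial_eP_i(\omega)|}{P_i(\omega)} .$$
Every sequence tending to infinity has a subsequence along which each $P_i(\omega_j+\cdot)/P_i(\omega_j)$ converges, say to $L_i$. The normalized projection $e$ of $x_0$ onto $V(L)^\perp$ satisfies $e\cdot x_0\ge b$ and $\partial_eL_i\equiv0$. Hence $\rho\to0$ at infinity. Since $\rho$ is semialgebraic, $\rho\le C\langle\omega\rangle^{-a}$ for some $a\in(0,1]$.

Let $m\ge1$ bound the degrees of the $P_i$, and put $R_l=2^{la/(3m)}$. Take $|\omega|\asymp2^l$ and a direction $e$ attaining the minimum at $\omega$. For $|\eta|\le CR_l$ and $1\le j\le m$, Taylor's formula gives
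$$|\partial_e^jP_i(\omega+\eta)|\le C\rho(\omega)R_l^{m}P_i(\omega)\le C\rho(\omega)R_l^{2m}P_i(\omega+\eta)\le CR_l^{-j}P_i(\omega+\eta).$$
Higher derivatives of $P_i$ vanish, and $f$ is bounded. So $|\partial_e^jf|\le C_jR_l^{-j}$ on this ball for all $j$.

Split $f$ smoothly into a compactly supported part and dyadic shells $|\omega|\asymp2^l$. Split shell $l$ further by a lattice partition of unity of mesh $R_l$. In the Fourier integral of each piece, integrate by parts $J$ times along that piece's direction $e$.

If $\big|x/|x|-x_0\big|<b/2$, then $e\cdot x\ge b|x|/2$ for every piece. Shell $l$ therefore contributes at most
$$C\,2^{l(n+|\alpha|)}(R_l|x|)^{-J}$$
to $|\partial^\alpha K(x)|$. These bounds are summable for all large $J$. Finitely many such cones cover the set in the statement. ∎

## C Proofs of the compatibility theorems

*Proof of Theorem 4.1.* Put $D_0=B(0,\varepsilon)$ and $D_1=B(x,\varepsilon)$.

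**(a) implies (b).** Let $K'$ be compatible with $K$ and vanish near $x$. For small $\varepsilon$, the restrictions to $D_0$ and $D_1$ are independent under $K'$. Under $K$, their joint law is therefore equivalent to the product of their marginal laws. The mutual information is finite by the Feldman–Hájek theorem.

**(b) implies (c).** By the same theorem, there is a Hilbert–Schmidt operator $T:H_K(D_0)\to H_K(D_1)$ with $(u,w)_K=(Tu,w)_K$. Take nonnegative bump functions $u\in C_c^\infty(D_0)$ and $w\in C_c^\infty(D_1)$, positive at the centres. Put $\chi(z)=\int u(y)w(y+z)\,dy$. Then $\chi(x)>0$ and $\widehat{\chi K}(\omega)=(u_\omega,w_\omega)_K$.

By (2.1), $\|w_\omega\|_K^2\le Cf(\omega)$. Let $G_j\in L^2(f)$ be the images under $T^*$ of an orthonormal basis of $H_K(D_1)$. Using (2.1) again,
$$\frac{|\widehat{\chi K}(\omega)|^2}{f(\omega)^2}\le C\frac{\|Tu_\omega\|_K^2}{f(\omega)}\le C\sum_j\Big(\int\langle\eta-\omega\rangle^N|\widehat u(\eta-\omega)|\,|G_j(\eta)|\sqrt{f(\eta)}\,d\eta\Big)^2 .$$
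By Young's inequality, the integral of the right side is at most $C\sum_j\|G_j\|_{L^2(f)}^2<\infty$.

**Removing a compact set.** Let $\Sigma'$ be the closed symmetric set on which (c) fails. Let $\mathcal B$ be the space of tempered distributions $S$ with $\widehat S/f\in L^2$. Young's inequality and (2.1) give
$$\|(g_1*g)/f\|_2\le C\,\|\langle\cdot\rangle^Ng_1\|_1\,\|g/f\|_2 . \tag{C.1}$$
So $\mathcal B$ is stable under multiplication by test functions. By a partition of unity, $\chi K\in\mathcal B$ for every $\chi\in C_c^\infty(\mathbb R^n\setminus\Sigma')$. Also $0\in\Sigma'$, because $\widehat\theta*f\ge cf$ for every nonzero test function $\theta$ with $\widehat\theta\ge0$.

For a real even $\chi\in C_c^\infty(\mathbb R^n\setminus\Sigma')$, put $g=\widehat{\chi K}$. Then $|g|\le Cf$, and $g=g*\widehat{\chi_1}$ for any test function $\chi_1$ equal to one near $\operatorname{supp}\chi$. Take $W$ from Lemma B.2(a), with $M>N+n$, and choose $C_1$ with $|\widehat{\chi_1}|\le C_1\widehat W$. By (2.1) and (C.1), the even function $q=C_1|g|*\widehat W$ satisfies
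$$|g|\le q\le Cf,\qquad q/f\in L^2 .$$
Its kernel $Q_\chi$ is supported in $\overline{B(0,r)}$. Indeed, truncating $|g|$ exhibits $Q_\chi$ as a limit of products of $W$ with smooth functions.

Let $E$ be compact and disjoint from $\Sigma'$. Choose $\chi=1$ near $E$, and take $r$ small. Then $K'=(1-\chi)K+Q_\chi$ vanishes near $E$ and has spectral density $f+q-g\ge f$. It is compatible with $K$ by Lemma B.1. Taking $E=\{x\}$ shows that (c) implies (a), so $\Sigma'=\Sigma(K)$.

**Bounded irreducible support.** Let $U$ be a neighbourhood of the compact set $\Sigma(K)$. Take a real even $\chi_0\in C_c^\infty(U)$ equal to one near $\Sigma(K)$. Let $\theta$ be an even test function with $\widehat\theta\ge0$ and $\theta(0)=1$, and put $\theta_R=\theta(\cdot/R)$. Write
$$\chi_0=\theta_R+\chi_0(1-\theta_R)-\chi,\qquad\chi=(1-\chi_0)\theta_R .$$
By (2.1), $\widehat{\theta_R}*f\ge2cf$ uniformly in $R\ge1$. The function $\chi_0(1-\theta_R)$ tends to zero in $C_c^\infty$. So for large $R$, the spectrum of $\chi_0(1-\theta_R)K$ is at most $cf$ in absolute value.

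Hence $K'=\chi_0K+Q_\chi$ has spectral density between $cf$ and $Cf$. It is supported in $U$ when $r$ is small. On every bounded set of lags, $K'-K=Q_\chi-(1-\chi_0)K$ agrees with an element of $\mathcal B$. Lemma B.1 gives compatibility. ∎

The remaining proofs use the following observation. Let $L$ be a localization of a damped model. Along a subsequence, the normalized translates of each $P_i$ converge to a damped polynomial $L_i$. Lemma B.3 then applies with $c_j=f(\omega_j)$ and $K_\infty=K_L$. Letting $D$ grow, we obtain
$$\operatorname{supp}K_L\subset\operatorname{supp}K'\qquad\text{for every }K'\text{ compatible with }K. \tag{C.2}$$

*Proof of Theorem 4.2.*

**Part 1.** We may take $\varepsilon\le1$. Mollify the indicator of the complement of $\Gamma_{3\varepsilon/4}$ at radius $\varepsilon/10$. This gives a smooth even $\chi$ with bounded derivatives, equal to one outside $\Gamma_\varepsilon$ and to zero on $\Gamma_{\varepsilon/2}$. By Proposition B.9, $\chi K$ is a Schwartz function. Apply Lemma B.2(b) with $r=\varepsilon$.

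**Part 2.** By Lemma B.5(c), every localization has $\dim V(L)\le d\le3$. Theorem B.7 and (C.2) give $V(L)\subset\operatorname{supp}K'$. Supports are closed, so $\Gamma\subset\operatorname{supp}K'$. Part 1 gives $\Sigma(K)\subset\bigcap_\varepsilon\Gamma_\varepsilon=\Gamma$.

**Part 3.** Write $\xi=(\xi',\xi_4)$ and $h=(h',h_4)$. Put
$$A=(1+i\tau)^2+|\xi'|^2,\qquad f=|A|^{-2}(1+\xi_4^2)^{-1}.$$
Both factors are damped, the first being a damped wave polynomial. Letting $\xi_4\to\infty$ shows that $|A|^2$ is a localization. Hence $\Gamma\supset\{h_4=0\}$.

By Kirchhoff's formula, $1/A$ is the Fourier transform of the finite measure $e^{-t}\delta(t-|h'|)/(4\pi t)$, carried by $\{t=|h'|\}$. Differences of two points of this set satisfy $|t|\le|h'|$. So $K$ itself vanishes on $\{|t|>|h'|\}$. The lag $(h,t)=(0,1)$ therefore belongs to $\Gamma\setminus\Sigma(K)$. ∎

*Proof of Theorem 4.3.* Assume (a), and let $K'$ be the dynamically supported kernel. It vanishes on $\{|t|<1,\ |h|>R\}$ for some $R$. By (C.2), so does every $K_L$. Proposition B.8 gives $\dim V(L)\le1$, and Theorem B.7 then gives $\Gamma\subset\operatorname{supp}K'$. Since $\Gamma$ is a cone, (b) follows.

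Assume (b). The closed cone $\Gamma$ lies in $\{|h|\le C|t|\}$. Every subspace of this set is either $\{0\}$ or a line $h=vt$ with $|v|\le C$. This is (c).

Assume (c). Then $\Gamma\subset\{|h|\le c_*|t|\}$. For small $\varepsilon'$, it follows that
$$\Gamma_{\varepsilon'}\subset\{|h|\le(c_*+\varepsilon)|t|+\varepsilon\}.$$
Part 1 of Theorem 4.2 gives (a) with the stated radius. By Theorem B.7 and (C.2), every compatible support contains $\Gamma$. Hence $\Sigma(K)=\Gamma$, and every admissible radius satisfies $\psi(t)\ge c_*|t|$. ∎

*Proof of Theorem 4.4.* If $P$ is hypoelliptic, each $P_i$ is hypoelliptic and positive, hence damped. All localizations are constant, so $\Gamma=\{0\}$. Part 1 of Theorem 4.2 gives arbitrarily small supports.

Conversely, let $K'$ be compatible with $K$ and compactly supported. If the model is damped, Theorem 4.3 gives $\Gamma\subset\operatorname{supp}K'$. The cone $\Gamma$ is then $\{0\}$, so all localizations are constant and $P$ is hypoelliptic. It remains to exclude undamped models.

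Put $\widetilde P_i=\sum_\alpha|\partial^\alpha P_i|$ and $\widetilde f=\prod\widetilde P_i^{-\nu_i}$. These functions satisfy (2.1), and $\widetilde f\le f$. Define
$$\varrho(\omega)=\frac1{\widetilde f(\omega)}\int_{B(\omega,1)}f .$$
This function is continuous, and $c\le\varrho\le C\langle\omega\rangle^{N-1}$ for some $N\ge1$.

Suppose the model is not damped. Then $P_{i_0}(\omega_j)/\widetilde P_{i_0}(\omega_j)\to0$ for some $i_0$ and some sequence $|\omega_j|\to\infty$. Let $\omega_j'$ maximize $\varrho(\omega)\langle\omega-\omega_j\rangle^{-N}$. Then
$$\varrho(\omega_j')\ge c\langle\omega_j'-\omega_j\rangle^N,\qquad\varrho(\omega_j'+\eta)\le\varrho(\omega_j')\langle\eta\rangle^N . \tag{C.3}$$
The first inequality forces $|\omega_j'|\to\infty$.

Form the measures $F_j$ of Lemma B.3 at the points $\omega_j'$, with $c_j=\varrho(\omega_j')\widetilde f(\omega_j')$. They give mass one to the unit ball. By the second inequality in (C.3), they satisfy the required growth bound. Along a subsequence,
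$$F_j\to F_\infty\ne0,\qquad\frac{P_i(\omega_j'+\cdot)}{\widetilde P_i(\omega_j')}\to L_i\not\equiv0,\qquad\varrho(\omega_j')\to\varrho_\infty\in(0,\infty].$$
By Lemma B.3, the kernel of $F_\infty$ has compact support. So $F_\infty$ has a continuous density. On the dense open set $\{\prod L_i\ne0\}$, that density equals $\varrho_\infty^{-1}\prod L_i^{-\nu_i}$.

If $\varrho_\infty=\infty$, then $F_\infty=0$, a contradiction. If $\varrho_\infty<\infty$, then $\omega_j-\omega_j'$ is bounded by (C.3). Any limit point of this sequence is a real zero of $L_{i_0}$. The density is unbounded near that point, again a contradiction. ∎

*Proof of Theorem 4.5.* By Lemma B.4, $K$ is smooth outside a closed symmetric null set $\mathcal N$ containing the origin. Choose a compact symmetric set $E$, disjoint from $\mathcal N$, with
$$\operatorname{vol}\big((D-D)\setminus E\big)<\varepsilon/\operatorname{vol}D .$$
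Take a real even $\chi\in C_c^\infty(\mathbb R^n\setminus\mathcal N)$ equal to one near $E$. For small $r$, Lemma B.2(b) gives a compatible kernel that vanishes near $E$. Fubini's theorem completes the proof. ∎

*Proof of Corollary 4.6.* The open set $(D-D)\setminus\operatorname{supp}K'$ meets $\Gamma$, so it meets $V(L)$ for some localization $L$. By Lemma B.5(c) and Theorem B.7, $V(L)=\operatorname{supp}K_L$. Lemma B.3 then shows that $(\cdot,\cdot)_{K'}-a(\cdot,\cdot)_K$ is not compact on $H_K(D)$ for any $a>0$. Both assertions follow from Appendix A.1. ∎

## References

Atiyah, M. F., Bott, R. and Gårding, L. (1970). Lacunas for hyperbolic differential operators with constant coefficients I. *Acta Math.* 124.

Bevilacqua, M., Faouzi, T., Furrer, R. and Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *Ann. Statist.* 47.

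Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Carrizo Vergara, R., Allard, D. and Desassis, N. (2022). A general framework for SPDE-based stationary random fields. *Bernoulli* 28.

Castruccio, S. (2026). A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006.

Faouzi, T., Furrer, R. and Porcu, E. (2023). Compatibility of space-time kernels with full, dynamical, or compact support. arXiv:2306.06829.

Fuentes, M., Chen, L. and Davis, J. M. (2008). A class of nonseparable and nonstationary spatial temporal covariance functions. *Environmetrics* 19.

Furrer, R., Genton, M. G. and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *J. Comput. Graph. Statist.* 15.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators*, Vols. I and II. Springer.

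Hotta, R., Takeuchi, K. and Tanisaki, T. (2008). *D-Modules, Perverse Sheaves, and Representation Theory*. Birkhäuser.

Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes*. Springer.

Ito, Y. and Takeuchi, K. (2020). On irregularities of Fourier transforms of regular holonomic D-modules. *Adv. Math.* 366. arXiv:1801.07444.

Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Ann. Statist.* 50. arXiv:2005.08904.

Pillai, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

Rozanov, Y. A. (1982). *Markov Random Fields*. Springer.

Safikhani, A. and Xiao, Y. (2019). Spectral conditions for equivalence of Gaussian random fields with stationary increments. *Electron. J. Probab.* 24. arXiv:1806.04181.

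Sigrist, F., Künsch, H. R. and Stahel, W. A. (2015). Stochastic partial differential equation based modelling of large space-time data sets. *J. R. Stat. Soc. B* 77.

Skorokhod, A. V. and Yadrenko, M. I. (1973). On absolute continuity of measures corresponding to homogeneous Gaussian fields. *Theory Probab. Appl.* 18.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Stein, M. L. (2005). Space-time covariance functions. *J. Amer. Statist. Assoc.* 100.

Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* 21.

Zhao, G. (2026). Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292.
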